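# THE RANGE OF THE WORST CASE LOG LOSS REGRET GIVEN TWO METRIC ENTROPIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opper and Haussler bounded the minimax regret of a family of product distributions from above by its entropy in the supremum distance between log densities, and from below by its Hellinger entropy. For families with bounded density ratios whose two entropies grow like $\epsilon^{-\alpha}$ and $\epsilon^{-\beta}$, we find the smallest and the largest possible order of the regret, logarithmic factors included. The regret has the order of the average case risk for all such families exactly when $\beta<2$ and $\alpha\le 1+\beta/2$, and for none of them when $\beta>2$. Other distances between distributions cannot narrow the range. In fact, for every $k$ there are two bounded families which agree on all subfamilies of $k$ distributions, although one has at most logarithmic regret and the other has linear regret.

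## 1. Introduction.

A learner who assigns probabilities to a sequence of observations can be compared with a target family of distributions in two ways. The *risk* is the expected extra loss when the data come from a member of the family. The *regret* is the extra loss, on the worst sequence, over the member that fits this sequence best. Opper and Haussler [1] gave an upper bound on the minimax regret in terms of a supremum norm entropy, and a lower bound, through the risk, in terms of the Hellinger entropy. The bounds meet for densities on an interval that are bounded away from zero and have smoothness above $1/2$. They asked whether regret and risk are comparable much more generally.

The upper bound has since been extended to experts that use the past or side information [4, 5, 7, 8], and to bracketing and empirical entropies [6]. With side information, sequential entropy does not determine the regret [7]. On finite alphabets, a square root entropy of order $\epsilon^{-p}$ gives the upper bounds $n^{p/(2+p)}$ for $p\le2$ and $n^{1-1/p}$ for $p>2$, up to logarithms, and there are corresponding lower bounds when the adversary also chooses side information [8]. A similar change at $p=2$ separates regret from risk in regression [10]. For Gaussian location families, Mourtada [9] characterized both quantities up to constants and showed that the regret depends only on the distances between the distributions.

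This paper determines how far the approach of [1] can be taken for product distributions with bounded density ratios. We use the two entropies together, and this improves both bounds. A small Hellinger entropy lowers the upper bound. Less obviously, a small supremum norm entropy *raises* the lower bound. When the two entropies grow like powers, examples show that both new bounds have the best possible order.

The lower bound also restricts the answer to the question of [1] without any growth assumption. If the supremum norm entropy is finite at every scale, regret and risk can be comparable only if the risk is at most $n^{1/2+o(1)}$.

Finally, we show that the remaining gap is not due to the choice of distances. When the two entropy exponents differ, both ends of the range are attained by a pair of families in which all subfamilies of a prescribed finite size are statistically identical. In particular, the metric description of the regret in [9] does not extend to general bounded families.

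## 2. Notation.

Let $Y$ be a complete separable metric space with a $\sigma$-finite measure $\nu$, and let $p_\theta$, $\theta\in\Theta$, be positive probability densities. Put $f_\theta=\log p_\theta$ and

$$D_\infty(\theta,\theta')=\sup_y|f_\theta(y)-f_{\theta'}(y)|,\qquad D_H^2(\theta,\theta')=\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\,d\nu .$$

Throughout, $\Theta$ has finite $D_\infty$ diameter $b$. This holds whenever the densities are uniformly bounded away from zero and infinity, as in [1]. We also take $\Theta$ to be separable for $D_\infty$, so that all suprema are measurable.

The signs $\lesssim$, $\gtrsim$ and $\asymp$ refer to large $n$ or small $\epsilon$. They hide constants that may depend on the family.

DEFINITION 1. *The entropy $\mathcal K_\infty(\epsilon)$ is the logarithm of the least number of sets of $D_\infty$ diameter at most $\epsilon$ that partition $\Theta$. The entropy $\mathcal K_H(\epsilon)$ is defined likewise from $D_H$. The family has* type $(\alpha,\beta)$ *if $\mathcal K_\infty(\epsilon)\asymp\epsilon^{-\alpha}$ and $\mathcal K_H(\epsilon)\asymp\epsilon^{-\beta}$.*

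By the mean value theorem, $|\sqrt{p_\theta}-\sqrt{p_{\theta'}}|=\frac12\sqrt{u}\,|f_\theta-f_{\theta'}|$ with $u$ between $p_\theta$ and $p_{\theta'}$. Hence $D_H\le D_\infty$, and every type has $\beta\le\alpha$. The same identity shows that if $\theta,\theta',\theta_0$ lie in a set of $D_\infty$ diameter at most 1, then

$$\int(f_\theta-f_{\theta'})^2p_{\theta_0}\,d\nu\le16\,D_H^2(\theta,\theta').\tag{1}$$

## 3. The Prediction Game and the Range of Its Value.

A strategy for $n$ rounds is a density $q$ on $Y^n$, whose conditionals are the successive predictions. Its loss on $y^n=y_1,\dots,y_n$ is $-\log q(y^n)$. With $p_\theta(y^n)=\prod_tp_\theta(y_t)$, Shtarkov's formula [2] for the minimax regret reads

$$R_n=\inf_q\sup_{y^n,\theta}\log\frac{p_\theta(y^n)}{q(y^n)}=\log\int\sup_\theta p_\theta(y^n)\,d\nu^n .\tag{2}$$

As in [1], it follows that

$$\max_iR_n(\Theta_i)\le R_n(\Theta_1\cup\dots\cup\Theta_N)\le\log N+\max_iR_n(\Theta_i).\tag{3}$$

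The minimax risk is

$$r_n=\inf_q\sup_\theta\int p_\theta(y^n)\log\frac{p_\theta(y^n)}{q(y^n)}\,d\nu^n .$$

It is nondecreasing in $n$ and at most $R_n$. If $\mathcal K_H$ is finite at every scale, then for all $\epsilon>0$,

$$\min\{\mathcal K_H(\epsilon),\,n\epsilon^2/8\}-\log2\le r_n\le\mathcal K_H(\epsilon)+4e^bn\epsilon^2 .\tag{4}$$

The left inequality is Lemma 7 of [3]. The right one is the usual mixture bound: average over one member of each set in a Hellinger partition, and bound relative entropy by $\int(p_\theta-p_{\theta'})^2/p_{\theta'}\,d\nu\le4e^bD_H^2(\theta,\theta')$. Thus a family of type $(\alpha,\beta)$ has $r_n\asymp n^{\beta/(2+\beta)}$.

For such a family, [1] gives $R_n\gtrsim n^{\beta/(2+\beta)}$ and, when $\alpha<2$, $R_n\lesssim n^{\alpha/(2+\alpha)}$. To state the exact range, set $\kappa=1+2/\beta-2/\alpha$ and

$$L_n=\begin{cases}n^{\beta/(2+\beta)},&\beta\le2,\\ n^{(1-1/\alpha)/\kappa},&\beta>2,\end{cases}$$

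$$U_n=\begin{cases}n^{\beta/(2+\beta)}+n^{1-1/\alpha}(\log n)^{-1/\alpha},&\beta<\alpha,\\ \sqrt n\,\log n,&\beta=\alpha=2,\\ L_n,&\beta=\alpha\ne2.\end{cases}$$

THEOREM 1. *Let $0<\beta\le\alpha<\infty$. Every family of type $(\alpha,\beta)$ satisfies*

$$L_n\lesssim R_n\lesssim U_n .$$

*There is a family of this type with $R_n\asymp L_n$, and one with $R_n\asymp U_n$. In both, all densities take values in $[1/2,3/2]$.*

The inequalities are proved in Sections 4 and 5, and the examples are given in Sections 6 to 8.

For type $(3/2,1)$, the bounds of [1] are $n^{1/3}$ and $n^{3/7}$, and Theorem 1 shows that the order is always $n^{1/3}$. For type $(6,3)$, the lower bound of [1] is $n^{3/5}$, while the true range runs from $n^{5/8}$ to $n^{5/6}(\log n)^{-1/6}$.

COROLLARY 1. *The relation $R_n\asymp r_n$ holds for every family of type $(\alpha,\beta)$ if $\beta<2$ and $\alpha\le1+\beta/2$. It holds for none if $\beta>2$. For every other type it holds for some families and fails for others.*

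Proof: The inequality $1-1/\alpha\le\beta/(2+\beta)$ is equivalent to $\alpha\le1+\beta/2$. For $\beta>2$, the exponent of $L_n$ exceeds $\beta/(2+\beta)$, because $(1-1/\alpha)(1+2/\beta)-\kappa=(1-2/\beta)/\alpha>0$. Now apply Theorem 1. □

## 4. Upper Bound.

THEOREM 2. *Let $0\le l\le J$ be integers. For $l\le j\le J$, let $0<\delta_j\le1$ and $\epsilon_j>0$ satisfy $\mathcal K_\infty(\delta_j)\le2^j$ and $\mathcal K_H(\epsilon_j)\le2^j$. Then*

$$R_n\le2^{l+2}+68\sum_{j=l}^{J-1}T_j+n\delta_J,\qquad\text{where}\quad T_j=\frac{2^j\delta_j}{\log\big(1+(\delta_j/\epsilon_j)\sqrt{2^j/n}\big)} .$$

The proof combines the partition argument of [1] with chaining in two distances, a standard method for empirical processes [11] (see also [5]). We use Bennett's moment bound in the following form, since its logarithm is needed for the exact order.

LEMMA 1. *Let $y_1,\dots,y_n$ be i.i.d., and suppose $\mathbb Eg=0$, $|g|\le\delta$ and $\mathbb Eg^2\le\epsilon^2$. For $h>0$ put $x=(\delta/\epsilon)\sqrt{h/n}$ and $\lambda=\delta^{-1}\log(1+x)$. Then $\mathbb E\exp[\lambda\sum_tg(y_t)]\le e^h$.*

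Proof: Expanding the exponential gives $\mathbb Ee^{\lambda g}\le1+(\epsilon/\delta)^2(e^{\lambda\delta}-1-\lambda\delta)$. The last bracket equals $x-\log(1+x)\le x^2$, so $\mathbb Ee^{\lambda g}\le1+h/n$. □

Proof of Theorem 2: Let $\Pi_j$ be the common refinement of minimal partitions, for both distances, at the indices $l,\dots,j$. These partitions are nested, and $\log|\Pi_j|\le2^{j+2}$. The sets of $\Pi_j$ have $D_\infty$ diameter at most $\delta_j$ and $D_H$ diameter at most $\epsilon_j$. Choose a point in each set, and let $\pi_j\theta$ be the point chosen in the set that contains $\theta$.

Write $T=\sum_{j=l}^{J-1}T_j$. Let $j_0$ be the least index in $[l,J]$ with $2^{j_0}\ge4T$, or $J$ if there is none. Then $2^{j_0}\le2^l+8T$.

Fix a set $\Theta_0\in\Pi_{j_0}$ with chosen point $\theta_0$, and let the observations be i.i.d. with density $p_{\theta_0}$. For $\theta\in\Theta_0$ and $j_0\le j<J$, define

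$$g_{j,\theta}=f_{\pi_{j+1}\theta}-f_{\pi_j\theta}-\mathbb E(f_{\pi_{j+1}\theta}-f_{\pi_j\theta}),\qquad S_j=\max_{\theta\in\Theta_0}\sum_tg_{j,\theta}(y_t).$$

The subtracted means add up to $\mathbb E(f_{\pi_J\theta}-f_{\theta_0})\le0$. Hence $f_\theta-f_{\theta_0}\le\delta_J+\sum_jg_{j,\theta}$, and (2) gives

$$R_n(\Theta_0)\le n\delta_J+\log\mathbb E\exp\sum_{j=j_0}^{J-1}S_j .$$

We have $|g_{j,\theta}|\le2\delta_j$ and, by (1), $\mathbb Eg_{j,\theta}^2\le16\epsilon_j^2$. For fixed $j$ there are at most $|\Pi_{j+1}|$ such functions. Put $w_j=4T_j/2^j$. Lemma 1, with $4\delta_j$, $4\epsilon_j$ and $h=2^j$, yields

$$\mathbb E\exp[S_j/w_j]\le|\Pi_{j+1}|\,e^{2^j}\le\exp[9\cdot2^j].$$

The choice of $j_0$ ensures $\sum_{j=j_0}^{J-1}w_j\le1$. By Hölder's inequality,

$$\mathbb E\exp\sum_jS_j\le\prod_j\big(\mathbb E\exp[S_j/w_j]\big)^{w_j}\le e^{36T}.$$

Now (3) gives $R_n\le2^{j_0+2}+36T+n\delta_J$, and the theorem follows. □

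We next deduce $R_n\lesssim U_n$, using only the upper estimates $\mathcal K_\infty(\epsilon)\lesssim\epsilon^{-\alpha}$ and $\mathcal K_H(\epsilon)\lesssim\epsilon^{-\beta}$. Take $\delta_j=C2^{-j/\alpha}$ and $\epsilon_j=C2^{-j/\beta}$ with a large constant $C$, and let $2^l\asymp n^{\beta/(2+\beta)}$. The denominator of $T_j$ is then $\log(1+\sqrt{2^{\kappa j}/n})$. Since $1/\log(1+x)\le1/x+1$,

$$T_j\lesssim\sqrt n\,2^{j(1/2-1/\beta)}+2^{j(1-1/\alpha)}.\tag{5}$$

If $\alpha=\beta$, choose $2^J\asymp n$. The first term of (5) dominates, and $n\delta_J\asymp n^{1-1/\alpha}$. Summation gives the orders $n^{\alpha/(2+\alpha)}$, $\sqrt n\log n$ and $n^{1-1/\alpha}$ for $\alpha<2$, $\alpha=2$ and $\alpha>2$ respectively. In each case this is $U_n$.

If $\beta<\alpha$, choose $2^J\asymp n\log n$, so that

$$n\delta_J\asymp V_n:=n^{1-1/\alpha}(\log n)^{-1/\alpha}.$$

Here $\kappa>1$, and we fix $\zeta\in(1/\kappa,1)$. For $2^j>n^\zeta$, the denominator of $T_j$ is at least a constant times $\log n$. These terms sum to $O(V_n)$ if $\alpha>1$, and to $O(1)$ otherwise.

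For $2^j\le n^\zeta$ we use (5). Its second terms sum to $O(\log n+n^{\zeta(1-1/\alpha)})$. Its first terms sum to $O(2^l)$ if $\beta<2$, and to $O(n^{1-1/\beta}\log n)=O(V_n)$ if $\beta\ge2$. All of these contributions are $O(U_n)$.

## 5. Lower Bound.

THEOREM 3. *Let $\Theta$ be totally bounded for $D_\infty$. For all $n\ge1$, $\epsilon>0$ and $0<\delta\le1$,*

$$R_n\ge\min\Big\{\frac{n\epsilon^2}{64\,\delta},\ \frac\delta2\big(\mathcal K_H(\epsilon)-\mathcal K_\infty(\delta)-\log2\big)\Big\}.$$

For $\delta=1$ this is the lower bound of [1], up to constants. Smaller values of $\delta$ let us use Hellinger scales that are too fine to be resolved from $n$ random observations. The bound has the shape of Talagrand's minoration for Bernoulli processes [11].

Our proof is direct. It follows a power mean of the likelihoods, the one that defines Sibson's information radius [12], until a single expert dominates. Bayesian arguments of a related kind are used for Bernoulli processes in [13]. We need two lemmas.

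LEMMA 2. *Let $\Theta_0$ be a finite family with $D_\infty$ diameter at most $\delta\le1$ and pairwise Hellinger distances at least $\epsilon$. Put $\lambda=1+1/\delta$. If $w$ is a probability vector on $\Theta_0$ with all $w_\theta\le1/2$, then*

$$\log\int\Big(\sum_\theta w_\theta\,p_\theta^\lambda\Big)^{1/\lambda}d\nu\ge\frac{\epsilon^2}{16\,\delta}.$$

The proof is a second order expansion, given in the appendix.

LEMMA 3. *If $\Theta_0$ is as in Lemma 2 and has $N$ members, then*

$$R_n(\Theta_0)\ge\min\Big\{\frac{n\epsilon^2}{16\,\delta},\ \frac\delta2\log\frac N2\Big\}.$$

Proof: We may assume $N>2$. We construct a probability density $q$ that is smaller than the maximum likelihood, by the required factor, on every sequence. Let

$$F_t(y^t)=\Big(\frac1N\sum_\theta p_\theta(y^t)^\lambda\Big)^{1/\lambda},\qquad w_\theta(y^t)=\frac{p_\theta(y^t)^\lambda}{\sum_{\theta'}p_{\theta'}(y^t)^\lambda}.$$

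Then $F_0=1$ and

$$\frac{F_{t+1}(y^t,y)}{F_t(y^t)}=\Big(\sum_\theta w_\theta(y^t)\,p_\theta(y)^\lambda\Big)^{1/\lambda}.\tag{6}$$

Let $\tau$ be the first time at which some weight exceeds $1/2$, with $\tau=\infty$ if there is none. Let $\theta^*$ be the expert with that weight. For $t<\tau$, let $q(y|y^t)$ be the function (6) divided by its integral. For $t\ge\tau$, let $q(y|y^t)=p_{\theta^*}(y)$. By Lemma 2,

$$q(y^t)\le F_t(y^t)\,e^{-t\epsilon^2/(16\delta)}\qquad\text{for }t\le\tau .$$

If $\tau\ge n$, then $F_n\le\max_\theta p_\theta(y^n)$ gives

$$\max_\theta p_\theta(y^n)\ge e^{n\epsilon^2/(16\delta)}\,q(y^n).$$

If $\tau<n$, then $w_{\theta^*}(y^\tau)>1/2$ gives

$$p_{\theta^*}(y^\tau)\ge(N/2)^{1/\lambda}F_\tau(y^\tau)\ge(N/2)^{1/\lambda}\,q(y^\tau).$$

After time $\tau$, the densities $p_{\theta^*}$ and $q$ acquire the same factors. So in this case $\max_\theta p_\theta(y^n)\ge(N/2)^{1/\lambda}q(y^n)$.

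Every sequence falls under one of the two cases, and $1/\lambda\ge\delta/2$. Integrating in (2) proves the lemma. □

Proof of Theorem 3: Take a minimal partition of $\Theta$ into sets of $D_\infty$ diameter at most $\delta$. One of these sets cannot be split into fewer than $\exp[\mathcal K_H(\epsilon)-\mathcal K_\infty(\delta)]$ pieces of Hellinger diameter at most $\epsilon$. A maximal $\epsilon/2$-separated subset of it therefore has at least that many members. Apply Lemma 3 to this subset. □

We can now prove $R_n\gtrsim L_n$. For $\beta\le2$ it follows from (4). For $\beta>2$, let $h=n^{1/\kappa}$. Choose $\epsilon\asymp h^{-1/\beta}$ with $\mathcal K_H(\epsilon)\ge3h$, and $\delta\asymp h^{-1/\alpha}$ with $\mathcal K_\infty(\delta)\le h$. Theorem 3 gives

$$R_n\gtrsim\min\{nh^{1/\alpha-2/\beta},\,h^{1-1/\alpha}\}=h^{1-1/\alpha}=L_n .$$

The next consequence needs no assumption on the growth of the entropies.

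COROLLARY 2. *Let $\Theta$ be totally bounded for $D_\infty$, with diameter $b$. For all positive integers $n$ and $d$,*

$$R_n\ge\frac{r_{d^2n}}{512\,e^b\,d}-\mathcal K_\infty(1/d)-1 .\tag{7}$$

*In particular, if $R_n=O(r_n)$, then $r_n=O(n^{1/2+\eta})$ for every $\eta>0$.*

Proof: Let $m=d^2n$. We may assume $r_m>0$. For $\epsilon^2=r_m/(8e^bm)$, the right side of (4) gives $\mathcal K_H(\epsilon)\ge r_m/2$. Theorem 3 with $\delta=1/d$ then yields (7).

If $R_n=O(r_n)$, then (7) gives $r_{d^2n}\le Cd\,r_n+C_d$ for all large $n$, where $C\ge2$ does not depend on $d$. Iterating, and using the monotonicity of $r_n$, we obtain $r_n=O(n^{\log(Cd)/(2\log d)})$. The exponent tends to $1/2$ as $d\to\infty$. □

## 6. Example: Families of Least Regret.

The examples of this section and the next are assembled from finite pieces. A *level* is a finite set $G$ of functions on a finite probability space, each with mean zero and bounded in absolute value by $1/2$. Points of probability zero are always discarded. We write $R_n(G)$ for the regret of the densities $1+g$, $g\in G\cup\{0\}$.

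Given levels $G_1,G_2,\dots$, let $(Y,\nu)$ be the product of their probability spaces, and let $G_j$ act on the $j$th coordinate. The *join* of the levels consists of the density 1 and all densities $1+g$ with $g\in\bigcup_jG_j$. The maximum likelihoods of different levels are independent under $\nu^n$, and each is at least 1. Bounding their supremum by their product gives

$$R_n\le\sum_jR_n(G_j).\tag{8}$$

On a join, $D_\infty$ and $D_H$ are within constant factors of the distances in $L_\infty(\nu)$ and $L_2(\nu)$.

LEMMA 4. *Fix one of these two norms and $a>0$. Let $h_j>0$ satisfy $2\le h_{j+1}/h_j\le C$. Suppose $\log|G_j|\lesssim h_j$ and $\|g\|\lesssim h_j^{-1/a}$ for $g\in G_j$. Then the corresponding entropy of the join is $O(\epsilon^{-a})$. If, for some $c>0$, each $G_j$ also contains at least $e^{ch_j}$ functions at mutual distance at least $ch_j^{-1/a}$, then the entropy is of order exactly $\epsilon^{-a}$.*

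Proof: For large $C'$, all levels with $h_j>C'\epsilon^{-a}$ fit, together with the density 1, into one set of diameter $\epsilon$. The other levels contain $\exp[O(\epsilon^{-a})]$ functions. For the lower estimate, use a level with $h_j$ comparable to a small multiple of $\epsilon^{-a}$. □

Fix $0<\beta\le\alpha$. For $m=2^j$ put

$$\delta=\tfrac12m^{-1/\alpha},\qquad\epsilon=\tfrac12m^{-1/\beta},\qquad\mu=(\epsilon/\delta)^2\le1 .$$

In the $j$th *cube level*, an observation is blank with probability $1-\mu$. Otherwise it is a uniform pair $(i,\xi)\in\{1,\dots,m\}\times\{\pm1\}$. The functions of the level vanish on the blank and are given elsewhere by

$$g_\sigma(i,\xi)=\delta\,\xi\,\sigma_i,\qquad\sigma\in\{\pm1\}^m .$$

They have supremum norm $\delta$ and $L_2$ norm $\epsilon$, and any two are $2\delta$ apart in supremum norm. By the Gilbert–Varshamov bound, there are at least $e^{m/8}$ sign vectors that differ pairwise in at least $m/4$ places. Their functions are at least $\epsilon$ apart in $L_2$. By Lemma 4, the join has type $(\alpha,\beta)$.

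LEMMA 5. *A cube level satisfies $R_n(G)\le\min\{2m,\ 3\epsilon\sqrt{nm},\ n\epsilon^2/\delta\}$.*

Proof: The first bound follows by counting the densities. The third follows because all of them are at most $1+\delta\,1\{y\text{ is not blank}\}$, whose integral is $1+\epsilon^2/\delta$.

For the second, let $\lambda=\sqrt{m/n}/\epsilon$. If $\lambda<1$, it follows from the first bound, and if $\lambda>1/\delta$, from the third. Otherwise $\mathbb Ee^{\lambda g}\le e^{\lambda^2\epsilon^2}$, and Jensen's inequality gives

$$R_n(G)\le\frac1\lambda\log\sum_{g\in G\cup\{0\}}(\mathbb Ee^{\lambda g})^n\le\frac{2m}\lambda+n\lambda\epsilon^2=3\epsilon\sqrt{nm}.\qquad\square$$

For $\beta\le2$, the minimum of the first two bounds is $O(n^{\beta/(2+\beta)})$, uniformly in $m$. For $\beta>2$, the second bound increases with $m$, the third decreases, and they cross at $m\asymp n^{1/\kappa}$. In both cases $\sup_jR_n(G_j)\lesssim L_n$.

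By (8) and the third bound, the levels with $j>C\log n$ together have regret $O(1)$ when $C$ is large. So (3) gives $R_n\lesssim L_n+\log\log n$, and the join has $R_n\asymp L_n$. This proves that the lower end in Theorem 1 is attained. It also covers the upper end when $\alpha=\beta\ne2$.

Taking $\delta=1/2$ in every level shows that Corollary 2 needs total boundedness. For that join, (8) and Lemma 5 give, for every $\beta>0$,

$$R_n\lesssim\sum_j\min\{2^j,\,n2^{-2j/\beta}\}\asymp n^{\beta/(2+\beta)}\asymp r_n .$$

## 7. Example: Families With the Same Distances.

DEFINITION 2. *Let $\{p_\theta\}$ and $\{p'_\theta\}$ be families with a common index set, consisting of densities with respect to probability measures $\nu$ and $\nu'$. They are $k$-*equivalent *if, for all $\theta_1,\dots,\theta_k$, the law of $(p_{\theta_1},\dots,p_{\theta_k})$ under $\nu$ equals the law of $(p'_{\theta_1},\dots,p'_{\theta_k})$ under $\nu'$.*

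For $k\ge2$, such families have the same Hellinger distances and relative entropies, and indeed the same $f$-divergences for every $f$. For joins, the distances $D_\infty$ agree too, since every value of a pair of densities is taken with positive probability. The metric entropies therefore coincide at every scale. By (2), corresponding subfamilies with at most $k$ members also have the same regret for every $n$. Bracketing and empirical entropies, as used in [6], contain more information and need not agree.

THEOREM 4. *Fix $k\ge2$. In each of the following cases there are two countable $k$-equivalent families, with densities in $[1/2,3/2]$, whose regrets $R_n$ and $R'_n$ are as stated.*

*(a) For any $0<\beta\le\alpha$ and $0<a\le\alpha$, both families have type $(\alpha,\beta)$, and*

$$R_n\asymp L_n,\qquad R'_n\asymp L_n+n^{1-1/a}(\log n)^{-1/a}.$$

*(b) For any nonincreasing sequence $0<\eta_n\le1/2$,*

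$$R_n=O(\log n),\qquad R'_n\ge n\eta_n/9 .$$

*If $\eta_n\to0$, both families in (b) are totally bounded for $D_\infty$.*

For $a=\alpha>\beta$, part (a) gives $R'_n\asymp U_n$, as required for Theorem 1. Smaller values of $a$ give every intermediate exponent. Part (b) with $\eta_n=1/2$ gives linear regret.

The construction rests on a fact from approximate inclusion–exclusion, due to Linial and Nisan [14]: intersections of few events say little about the probability of a union of many. An explicit version is proved in the appendix.

LEMMA 6. *For integers $k,M\ge2$ there are random subsets $A$ and $A'$ of $\{1,\dots,kM\}$ such that $\Pr(A\ne\emptyset)\le2^k/M$, the set $A'$ is never empty, and $A\cap I$ has the same law as $A'\cap I$ whenever $|I|\le k$.*

A *spike level* has parameters $m\ge2$, $\delta\le1/2$ and $M_1,\dots,M_m$. An observation is a triple $(i,A,\xi)$. The *block* $i$ is uniform on $\{1,\dots,m\}$, the set $A$ is drawn as in Lemma 6 with $M=M_i$, and $\xi$ is an independent uniform sign. For each nonzero vector $x$ with $x_i\in\{0,1,\dots,kM_i\}$, the level contains the function

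$$g_x(i,A,\xi)=\delta\,\xi\,1\{x_i\in A\}.$$

Call this level $G$, and let $G'$ be the level obtained by using $A'$ in place of $A$.

Given $i$ and $\xi$, any $k$ of these functions inspect at most $k$ elements of the random set. Hence $G$ and $G'$ give $k$-equivalent families. Since the coordinates of a join are independent, replacing levels $G$ by $G'$ in a join produces a $k$-equivalent join. In both versions,

$$\|g_x\|_2^2\le2^k/\min_iM_i .\tag{9}$$

LEMMA 7. *For every set $E$ of blocks,*

$$R_n(G)\le\sum_{i\in E}\log(1+kM_i)+2^kn\max_{i\notin E}M_i^{-1},$$

*where an empty maximum is zero. If $n\le m$, then $R_n(G')\ge n\delta/9$.*

Proof: Let $x_E$ be $x$ with the coordinates outside $E$ set to zero. Then

$$1+g_x\le1+g_{x_E}+1\{i\notin E,\ A\ne\emptyset\}.$$

The right side has integral at most $1+2^k\max_{i\notin E}M_i^{-1}$. Taking $n$-fold products and summing over $x_E$ gives the first claim.

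For the second, Jensen's inequality in (2) gives

$$R_n(G')\ge\mathbb E\max_x\sum_t\log(1+g_x(y_t)),$$

where $x=0$ is allowed and the $y_t$ are drawn from the reference measure. Suppose block $i$ occurs in exactly one observation, and that observation has sign $+1$. Then choose $x_i$ in its set, which is nonempty. Put $x_i=0$ for all other blocks. This shows

$$R_n(G')\ge\frac n2\Big(1-\frac1m\Big)^{n-1}\log(1+\delta)\ge\frac{n\delta}{3e}\ge\frac{n\delta}9 .\qquad\square$$

Proof of Theorem 4: (a) Choose $0<\beta'<\min\{\beta,a\}$ and an integer $B>2/\beta'$. In the $j$th spike level take

$$m=2^j,\qquad M_i=m^B,\qquad h_j=m\log(1+km^B),\qquad\delta=\tfrac12h_j^{-1/a}.$$

By (9) and Lemma 4, the join of these levels has $\mathcal K_\infty(\epsilon)\lesssim\epsilon^{-a}$ and $\mathcal K_H(\epsilon)\lesssim\epsilon^{-\beta'}$, in either version.

For the unprimed version, use (8) and Lemma 7, with $E$ empty or containing all blocks. The regret is at most

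$$\sum_j\min\{h_j,\ 2^kn2^{-Bj}\}\lesssim n^{1/(B+1)}\log n\lesssim L_n .$$

For the primed version, the level with $n\le m<2n$ has regret at least a constant times $n(n\log n)^{-1/a}$. By the upper bound of Section 4, applied with the exponents $(a,\beta')$, the regret of the primed join is at most a constant times

$$n^{\beta'/(2+\beta')}+n(n\log n)^{-1/a}.$$

Now add the cube levels of Section 6 to both joins. The resulting families have type $(\alpha,\beta)$, and (3) gives the stated regrets.

(b) In the $j$th spike level take $m=2^j$ and $\delta=\eta_{2^{j-1}}$. Number the blocks of all levels consecutively by $v=1,2,\dots$, and give block $v$ the parameter $M_v=2^{2^v}$. By (8) and Lemma 7,

$$R_n\le\sum_{M_v\le n}\log(1+kM_v)+2^kn\sum_{M_v>n}M_v^{-1}=O(\log n).$$

In the primed version, the level with $2^{j-1}\le n<2^j$ gives $R'_n\ge n\eta_n/9$. If $\eta_n\to0$, every $D_\infty$ neighborhood of the density 1 contains all but finitely many members of the family, which is therefore totally bounded. □

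## 8. Example: Hölder Densities.

For $0<\gamma\le1$, consider all densities on $[0,1]$ with $1/2\le p\le3/2$ and $|p(y)-p(y')|\le|y-y'|^\gamma$. Fix a nonzero 1-Lipschitz function $\psi$ on the real line, supported on $[0,1]$, with $\int\psi=0$. Put $\psi_{ji}(y)=\psi(2^jy-i)$ for $0\le i<2^j$.

By [15], $\mathcal K_\infty(\epsilon)\lesssim\epsilon^{-1/\gamma}$. For small $c$, the family contains $1+c2^{-j\gamma}\sum_i\sigma_i\psi_{ji}$ for all signs $\sigma_i$, so the Gilbert–Varshamov bound gives $\mathcal K_H(\epsilon)\gtrsim\epsilon^{-1/\gamma}$. The type is thus $(1/\gamma,1/\gamma)$, and $r_n\asymp n^{1/(2\gamma+1)}$. We claim that

$$R_n\asymp\begin{cases}n^{1/(2\gamma+1)},&\gamma>1/2,\\ \sqrt n\,\log n,&\gamma=1/2,\\ n^{1-\gamma},&\gamma<1/2.\end{cases}$$

The first line is the result of [1]. The other two show that its smoothness condition is necessary.

By Sections 4 and 5, only the lower bound at $\gamma=1/2$ remains. We superpose bumps at many scales, a classical device for borderline classes (see [16]). With $2^l\asymp\sqrt n$ and $2^J\asymp n$, let

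$$g=c\sum_{j=l}^J2^{-j/2}\sum_i\sigma_{ji}\psi_{ji},\qquad\sigma_{ji}=\pm1 .$$

For a small absolute constant $c$, we have $|g|\le2^{-l/2}/2$ and

$$|g(y)-g(y')|\le c\sum_j2^{-j/2}\min\{2,\,2^j|y-y'|\}\le|y-y'|^{1/2}.$$

So every such $1+g$ is in the family. Draw the $y_t$ uniformly and put $S_{ji}=\sum_t\psi_{ji}(y_t)$. Jensen's inequality in (2) and the bound $\log(1+g)\ge g-g^2$ give

$$R_n\ge c\sum_{j=l}^J2^{-j/2}\sum_i\mathbb E|S_{ji}|-n2^{-l}.$$

Here $v=\mathbb ES_{ji}^2\asymp n2^{-j}\gtrsim1$ and $\mathbb ES_{ji}^4\le3v^2+v$. By Hölder's inequality, $\mathbb E|S_{ji}|\ge v^{3/2}/(\mathbb ES_{ji}^4)^{1/2}\gtrsim\sqrt v$. Each $j$ therefore contributes at least a constant times $\sqrt n$, and $R_n\gtrsim\sqrt n\log n$.

This attains $U_n$ for type $(2,2)$ and completes the proof of Theorem 1.

## 9. Appendix.

Proof of Lemma 2: Fix $y$ and let $\bar p=\sum_\theta w_\theta p_\theta$. Regard $X=p_\theta(y)/\bar p(y)$ as a random variable, with $\theta$ drawn from $w$. It has mean 1 and lies in $[e^{-\delta},e^\delta]$. Since $\lambda\ge2$, Taylor's formula gives

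$$u:=\mathbb EX^\lambda\ge1+\tfrac12\lambda(\lambda-1)e^{-(\lambda-2)\delta}\operatorname{Var}X .$$

Also $1\le u\le e^{\lambda\delta}$. By concavity of $u^{1/\lambda}$,

$$u^{1/\lambda}-1\ge\frac{u-1}\lambda\,e^{-(\lambda-1)\delta}\ge\tfrac12(\lambda-1)e^{-(2\lambda-3)\delta}\operatorname{Var}X .\tag{10}$$

Since $(\sqrt{p_\theta}+\sqrt{p_{\theta'}})^2\ge4e^{-\delta}\bar p$, we have

$$\bar p\operatorname{Var}X=\sum_{\theta,\theta'}w_\theta w_{\theta'}\frac{(p_\theta-p_{\theta'})^2}{2\bar p}\ge2e^{-\delta}\sum_{\theta,\theta'}w_\theta w_{\theta'}(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2 .$$

The integral of the right side is at least $2e^{-\delta}\epsilon^2(1-\sum_\theta w_\theta^2)\ge e^{-\delta}\epsilon^2$. Multiply (10) by $\bar p$, integrate, and use $(\lambda-1)\delta=1$. This gives

$$\int\Big(\sum_\theta w_\theta p_\theta^\lambda\Big)^{1/\lambda}d\nu\ge1+\frac{\epsilon^2}{2e^2\delta}.$$

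Because $D_H\le D_\infty$, we have $\epsilon\le\delta\le1$, and so $\epsilon^2/\delta\le1$. The lemma follows from $\log(1+x)\ge x/(1+x)$ and $2e^2+1<16$. □

Proof of Lemma 6: Lagrange interpolation at $0,M,\dots,kM$ gives, for every polynomial $P$ of degree at most $k$,

$$P(1)=\sum_{l=0}^ka_lP(lM),\qquad a_l=\prod_{0\le i\le k,\ i\ne l}\frac{1-iM}{(l-i)M}.\tag{11}$$

Here $a_0>0$ and $\sum_la_l=1$. For $l\ge1$,

$$|a_l|\le\frac1{lM}\prod_{1\le i\le k,\ i\ne l}\frac i{|l-i|}=\frac1{lM}\binom kl .$$

Write $a_l^\pm$ for the positive and negative parts, and set $Z=\sum_la_l^+=1+\sum_la_l^-$. Let $S$ equal $lM$ with probability $a_l^+/Z$. Let $S'$ equal 1 with probability $1/Z$, and $lM$ with probability $a_l^-/Z$. Then $\Pr(S>0)\le2^k/M$ and $S'\ge1$. By (11), $\mathbb EP(S)=\mathbb EP(S')$ for all $P$ of degree at most $k$.

Let $A$ and $A'$ be uniformly chosen subsets of $\{1,\dots,kM\}$ of sizes $S$ and $S'$. A uniform subset of size $s$ meets $I$ in a prescribed set of $i$ elements with probability

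$$\frac{(s)_i\,(kM-s)_{|I|-i}}{(kM)_{|I|}},$$

where $(s)_i$ is the falling factorial. This is a polynomial in $s$ of degree $|I|$. Hence $A\cap I$ and $A'\cap I$ have the same law when $|I|\le k$. □
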